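# Countable Feasibility Problems in Banach Spaces: a Series Test for Deterministic Rates and the Role of the UMD Property

Claude

*Autonomous unpublished manuscript*

**Abstract :** We study how fast a deterministic method that evaluates one constraint per step can satisfy each member of a consistent countable system of convex Lipschitz inequalities, such as split constraints $A_kx\in Q_k$. The space is $p$-uniformly convex and uniformly smooth, and only evaluations are counted. If the space is UMD, there is a strongly convergent method, using no operator norms, whose $k$-th normalized residual after $N$ steps is $O(N^{-1/p}+k\log(k+1)/N)$, uniformly in $k$. In infinite dimension, $k\log k$ cannot be replaced by $o(k\log k)$ in the worst case. For projections onto convex sets in an infinite-dimensional Hilbert space and a nondecreasing positive sequence $(c_k)$, the rates $O(c_k/N)$ can be guaranteed simultaneously if and only if $\sum_k1/c_k<\infty$. Both results rest on a sharp summation law for the number of times a method must change constraint. Among the spaces $L_p([0,1];X)$ of our class, this law holds exactly when $X$ is UMD.

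**Keywords :** Split feasibility problem; Countable family; Strong convergence; Oracle complexity; UMD space

**Mathematics Subject Classification :** 47J25; 90C25; 90C60; 46B09

## 1 Introduction

Throughout, $E$ is a real $p$-uniformly convex and uniformly smooth Banach space and $1/p+1/q=1$. Let $A_k:E\to E_k$ be bounded linear operators into spaces of the same kind. Let $C\subset E$ and $Q_k\subset E_k$ be nonempty closed convex sets, and let $T_k:C\to E$ be mappings. We consider the problem

$$\text{find } x\in C \text{ such that } A_kx\in Q_k \text{ and } T_kx=x \text{ for all } k\ge1. \tag{1.1}$$

With one operator and no mappings, this is the split feasibility problem of Censor and Elfving [1]. Byrne's algorithm [2] for it was carried over to Banach spaces by Schöpfer et al. [3].

Cholamjiak and Sunthrayuth [4] treated one operator together with countably many Bregman relatively nonexpansive mappings. Their method uses one mapping per step and, as in López et al. [5], computes its step-size from the current residual instead of the operator norm. Their convergence theorem assumes the AKTT-condition [6], under which the family converges to a single mapping. Outer approximation methods need no such condition [7, 8]. These results do not say how quickly the individual constraints are met.

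Complexity bounds are known for finitely many convex functions and one common accuracy $\varepsilon$. In Euclidean space, one Lipschitz function requires of order $\varepsilon^{-2}$ evaluations [9]. Woodworth and Srebro [10] showed that an average of $m$ functions has deterministic complexity of order $m/\varepsilon$ when proximal mappings are available. For a maximum of $m$ functions, the subgradient method uses $O(m/\varepsilon^2)$ evaluations, and Carmon et al. [11] improved this for large $m$ by randomization.

A countable family raises a different question, because its members must share the available steps. *Which sequences of accuracies can be reached together after $N$ steps?* We write a split constraint as $\operatorname{dist}(A_kx,Q_k)\le0$ and, more generally, allow inequalities $f_k(x)\le0$ with $f_k$ convex and $L_k$-Lipschitz. A *visit* is a maximal run of consecutive evaluations of the same constraint. Let $R$ bound the distance from the starting point to a solution. For deterministic methods in infinite dimension we prove the following.

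1. **Summation law.** Let $m\ge2$ and $0<\varepsilon_1\le\dots\le\varepsilon_m\le R/60$. Reaching $f_k(x)\le L_k\varepsilon_k$ for all $k\le m$ requires at least a constant times $\sum_{k\ge2}R/\varepsilon_k$ visits. In UMD spaces this order is attained. In $L_r$, $1<r<\infty$, the optimal number of evaluations has order $(R/\varepsilon_1)^{\max(r,2)}+\sum_kR/\varepsilon_k$.
2. **Countable systems.** In UMD spaces, a strongly convergent method achieves $f_k(x_N)/L_k=O(N^{-1/p}+k\log(k+1)/N)$. The factor $k\log k$ cannot be replaced by $o(k\log k)$.
3. **Geometry.** Without UMD, the upper bounds hold in terms of a martingale modulus of $E$. In $L_p([0,1];X)$ this modulus gives the exact rate, counted in visits, for two sets. Hence the summation law is attained there only if $X$ is UMD.
4. **Series test.** For projections in a Hilbert space and nondecreasing $c_k>0$, the rates $O(c_kR/N)$ are simultaneously attainable if and only if $\sum_k1/c_k<\infty$.

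Applied to subfamilies, an equal-accuracy lower bound of order $m/\varepsilon$ gives only $\max_kk/\varepsilon_k$, which does not exclude $c_k=k$. We obtain the full sum from the Hardy–Littlewood maximal inequality.

Several tools come from earlier work. Counting visits and evaluations separately is in the spirit of gradient sliding [12]. Lemma 2.4 uses Burkholder's method [13] to make a martingale inequality deterministic, as in [14, 15]. The proof of Theorem 3.4 turns martingales into weakly null trees, an idea found in [16]. The Hilbert space method is a multi-rate form of the Peaceman–Rachford iteration [17] in a product space [18].

All computation other than evaluations is regarded as free. The Banach space method depends on constants of $E$ and selects functionals by the Hahn–Banach theorem, so we make no claim about its arithmetic cost. For general mappings $T_k$ we prove convergence to a common fixed point, but no rate.

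## 2 Preliminaries

Let $B$ be the closed unit ball of $E$ and $J_p$ the derivative of $\frac1p\|\cdot\|^p$. We write $a\lesssim b$ if $a\le\mathrm{const}\cdot b$, where the constant depends only on $E$, on $p$ and on the sequence $(c_k)$ when one is present. The Bregman distance is

$$D_p(x,y)=\tfrac1q\|x\|^p-\langle J_px,y\rangle+\tfrac1p\|y\|^p.$$

For a nonempty closed convex set $K$, let $P_Kx$ and $\Pi_Kx$ minimize $\|x-\cdot\|$ and $D_p(x,\cdot)$ on $K$. We use the following standard facts (see [3, 4]). There is $\tau>0$ with

$$\tau\|x-y\|^p\le D_p(x,y). \tag{2.1}$$

A point $v\in K$ equals $P_Kx$, respectively $\Pi_Kx$, if and only if for all $z\in K$

$$\langle J_p(x-v),z-v\rangle\le0,\quad\text{respectively}\quad\langle J_px-J_pv,z-v\rangle\le0. \tag{2.2}$$

Moreover,

$$D_p(\Pi_Kx,z)+D_p(x,\Pi_Kx)\le D_p(x,z),\qquad z\in K. \tag{2.3}$$

A mapping $T:C\to E$ with a fixed point is *Bregman relatively nonexpansive* if $D_p(Tx,z)\le D_p(x,z)$ for all $x\in C$ and all fixed points $z$, and if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$. Its fixed point set is closed and convex.

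**Definition 2.1.** An *evaluation* of $f_k$ at $x$ returns $f_k(x)$ and some $g\in\partial f_k(x)$. Its *cut* is the set $\{z:f_k(x)+\langle g,z-x\rangle\le0\}$, which contains every solution. A *method* is a deterministic rule that chooses evaluations and outputs from the earlier answers. A method for a finite system must stop after finitely many evaluations on every admissible instance.

For $f_k=\operatorname{dist}(A_k\cdot,Q_k)$ we have $L_k=\|A_k\|$. With $w=(I-P_{Q_k})A_kx$, one may take $g=A_k^*J_pw/\|w\|^{p-1}$, or $g=0$ if $w=0$.

**Definition 2.2.** For $n\ge1$ let

$$b(n)=\sup\Big\|\sum_{j=1}^n(y_{2j}-y_{2j-1})\Big\|_{L_p(E)},$$

where $y_1,\dots,y_{2n}$ ranges over $E$-valued martingales on finite probability spaces with $\|y_{2n}\|_{L_p(E)}\le1$. Put $\omega(s)=b(\lceil s\rceil)/s$ for $s>0$.

The function $b$ is nondecreasing and $1\le b(n)\le2n$. Recall that $E$ is *UMD* if martingale difference sequences in $L_p(E)$ are unconditional with a common constant. Inserting zero differences shows that this is equivalent to $\sup_nb(n)<\infty$. The spaces $L_r$, $1<r<\infty$, are UMD (see [13]) and belong to our class with $p=\max(r,2)$.

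For every $E$ of our class, Pisier's inequalities [19] give $\sigma\in(1,2]$ such that martingale differences satisfy $(\sum\|d_j\|^p)^{1/p}\lesssim\|\sum d_j\|\lesssim(\sum\|d_j\|^\sigma)^{1/\sigma}$ in $L_p(E)$. Hence $\omega(n)\lesssim n^{-\gamma}$ with $\gamma=1-1/\sigma+1/p>1/p$.

The first lemma is the usual mirror descent estimate [9].

**Lemma 2.3.** *Let $K\subset B$ be closed and convex with $0\in K$. Let $x_1=0$ and $x_{i+1}=\Pi_KJ_p^{-1}(J_px_i-\ell_i)$, where $\ell_i\in E^*$. With $\kappa=\tau^{1-q}$,*

$$\sum_{i\le n}\langle\ell_i,x_i-z\rangle\le1+\kappa\sum_{i\le n}\|\ell_i\|^q,\qquad z\in K,\ n\ge1.$$

*Proof.* By (2.2),
$$\langle\ell_i,x_{i+1}-z\rangle\le D_p(x_i,z)-D_p(x_{i+1},z)-D_p(x_i,x_{i+1}).$$
By (2.1), $\langle\ell_i,x_i-x_{i+1}\rangle-D_p(x_i,x_{i+1})\le\kappa\|\ell_i\|^q$. Add these inequalities, sum over $i$, and use $D_p(0,z)\le1$. □

Let $\chi=-1$ on the intervals $[2j,2j+1)$ and $\chi=1$ on the intervals $[2j+1,2j+2)$.

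**Lemma 2.4.** *Fix $n$. Suppose that numbers $0=s_0<s_1<\dots\le2n$ and points $x_i\in B$ are revealed in succession, with $\chi$ constant on each $[s_{i-1},s_i)$. Put $d_i=\sum_{j\le i}\chi(s_{j-1})(s_j-s_{j-1})x_j$. On seeing $(s_i,x_i)$ one can choose $F_i\in E^*$ with $\|F_i\|\le s_i-s_{i-1}$ so that, for all $z\in B$, the sum $W_i(z)=\sum_{j\le i}\langle F_j,x_j-z\rangle$ satisfies*

$$W_i(z)\ge-b(n),\qquad\text{and}\qquad W_i(z)\ge\|d_i\|-b(n)\ \text{ if } s_i \text{ is an even integer}.$$

*Proof.* For $s\in[0,2n]$, $d\in E$ and $z\in B$, let

$$U(s,d,z)=\sup\mathbb E\Big\|d+\int_s^{2n}\chi(t)y(t)\,dt\Big\|.$$

The supremum is over $B$-valued step martingales $(y(t))_{s\le t\le2n}$ with mean $z$ on finite probability spaces. Clearly $U$ is finite, nonnegative and $1$-Lipschitz in $d$. It has four further properties.

- (a) $U$ is concave in $z$. Indeed, two martingales can be mixed by a coin tossed at time $s$.
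- (b) If $s$ is an even integer, then $U(s,d,z)\ge\|d\|$. Use the constant martingale.
- (c) If $\chi$ is constant on $[s,s')$, then $U(s',d+\chi(s)(s'-s)z,z)\le U(s,d,z)$. Extend a martingale to $[s,s')$ by the constant $z$.
- (d) $U(0,0,z)\le b(n)$, because the integral equals $\int_0^1\sum_{j=0}^{n-1}\big(y(2j+1+t)-y(2j+t)\big)\,dt$.

It suffices to maintain $U(s_i,d_i,z)\le b(n)+W_i(z)$ on $B$. For $i=0$ this is (d). Assume it for $i-1$, and put $a=s_i-s_{i-1}$ and

$$G(z)=U(s_i,d_i,z)-b(n)-W_{i-1}(z).$$

Then $G$ is concave. By (c) and the Lipschitz property, $G(z)\le a\|x_i-z\|$. Thus the convex set $\{(x_i-z,\lambda):z\in B,\ \lambda\le G(z)\}$ misses the open convex cone $\{(v,\lambda):\lambda>a\|v\|\}$. Separating them gives $F_i$ with $\|F_i\|\le a$ and $G(z)\le\langle F_i,x_i-z\rangle$ on $B$, as required. □

**The schedule.** Fix positive integers $n_2,\dots,n_m$, and let a clock run from $0$ to $1$. For each $k\ge2$, time is divided into consecutive intervals called *rounds*, which are grouped into *phases*. Each phase has a level $l\ge0$, and its rounds have length $2^{-l}/n_k$. The first phase has level $0$. A phase ends in one of two ways.

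- An *alarm* may be raised at the end of any round. The next phase then has level $l+1$.
- After $n_k$ rounds without an alarm, the phase *expires*. The next phase then has level $l-1$.

At time $1$ the rounds ending at that time are completed and everything stops. A phase of level $0$ cannot expire earlier, so levels stay nonnegative.

Given a step function $\xi:[0,1]\to E$, let $\xi_I$ be its mean on $I$. If each completed round $I$ of $k$ is assigned a point $v_I$, the *discrepancy* of a phase is $\sum(v_I-\xi_I)$, summed over its completed rounds.

**Lemma 2.5.**

(i) *If $k$ has had $a_k$ alarms, it has begun at most $2a_k+1$ phases, and hence at most $n_k(2a_k+1)$ rounds.*

(ii) *Suppose that the clock reaches $1$, that the discrepancies of $k$ have norm at most $H$, and that $\|v_I-\xi(t)\|\le H'$ for all $I$ and $t$. Then $\int_0^1\xi$ lies within $(6H+H')/n_k$ of the convex hull of the points $v_I$ of $k$.*

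*Proof.* The level cannot fall more often than it rises, which gives (i).

For (ii), we show that the sum of $2^{-l}$ over all phases is at most $6$. An expired phase lasts $2^{-l}$, so the expired phases contribute at most $1$. Between two alarms at level $l$, a phase of level $l+1$ expires. Hence the phases ending in an alarm contribute at most $\sum_l2^{-l}+2=4$. An unfinished phase contributes at most $1$.

It follows that $\|\sum_I|I|(v_I-\xi_I)\|\le6H/n_k$. The first round is completed, and the completed rounds cover $[0,1]$ except for an interval of length at most $1/n_k$. Assigning any $v_I$ to this interval finishes the proof. □

We turn to the tools for the lower bounds. A *weakly null tree of height $N+1$* is a rule that chooses $X_1,\dots,X_{N+1}\in B$ in succession, so that each $X_{t+1}-X_t$ can be placed in any weak neighbourhood of $0$ named after $X_t$ has been chosen. The resulting sequences are its *branches*.

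**Lemma 2.6.** *Let a weakly null tree of height $N+1$ be given. Consider a method whose evaluations return both $P_{C_k}x$ and $\Pi_{C_k}x$. Suppose that, for all closed convex $C_1,\dots,C_m$ with a common point in $B$, it makes at most $N$ visits and returns $\hat x$ with $\operatorname{dist}(\hat x,C_k)\le\varepsilon_k$ for all $k$, where $\varepsilon_k>0$.*

*Then there are a branch and a run of the method with the following property. If $S_k\subset\{1,\dots,N\}$ lists the visits to $C_k$, there are probabilities $\pi^k$ on $S_k\cup\{N+1\}$ such that $y^k=\sum_t\pi^k(t)X_t$ satisfies*

$$\|\hat x-y^k\|\le2\varepsilon_k,\qquad\pi^k(N+1)\,\|X_{N+1}-X_N\|\le5\varepsilon_k.$$

*Proof.* Let $\eta=\min_k\varepsilon_k$, $\eta_t=2^{-t}\eta$ and $B_t=X_t+\eta_tB$. If the $t$-th visit is to $k$, answer it with the projections onto the convex hull of $B_t$ and the answers from earlier visits to $k$. This set is weakly compact. By (2.2), each answer comes with a closed half-space, possibly all of $E$, which contains this set.

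Choose $X_{t+1}$ so that $|\langle j,X_{t+1}-X_t\rangle|\le\eta_t-\eta_{t+1}$ for the unit normals $j$ of all half-spaces obtained so far. A half-space from the $t$-th visit then contains every $B_s$ with $s\ge t$. By induction it contains all answers ever given for the same $k$.

By (2.2), the answers up to and including the $t$-th visit are therefore correct for the sets $\overline{\operatorname{conv}}(\{\text{answers for }k\}\cup\{X_t\})$. This remains true if that visit is infinite. These sets have a common point in $B$, so the method stops within $N$ visits and returns some $\hat x$. Continue the branch up to $X_N$ under the same restrictions.

The set $V=\hat x-\operatorname{conv}\{X_1,\dots,X_N\}$ is compact. Take finitely many unit functionals such that each $v\in V$ has $\langle j,v\rangle\ge\|v\|-\eta/2$ for one of them. When choosing $w=X_{N+1}-X_N$, require in addition that $|\langle j,w\rangle|\le\eta/2$ for these functionals.

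The whole run is correct for $C_k=\operatorname{conv}(\{\text{answers for }k\}\cup\{X_{N+1}\})$. This set lies within $\eta$ of $\operatorname{conv}\{X_t:t\in S_k\cup\{N+1\}\}$, which gives $y^k$ with $\|\hat x-y^k\|\le2\varepsilon_k$. Write $\hat x-y^k=v-\pi^k(N+1)w$ with $v\in V$. Then $\|v\|\le2\varepsilon_k+\eta$, and so $\pi^k(N+1)\|w\|\le4\varepsilon_k+\eta\le5\varepsilon_k$. □

**Lemma 2.7.** *If $\dim E=\infty$, there is $r\in(1,\infty)$ with the following property. For every $n$ one can choose $e_1,\dots,e_n$ in succession, each in an arbitrary weak neighbourhood of $0$ named just before it is chosen, so that*

$$\|a\|_r\le\Big\|\sum_sa_se_s\Big\|\le3\|a\|_r,\qquad a\in\mathbb R^n.$$

*Proof.* By Brunel and Sucheston [20], some normalized weakly null sequence $(z_i)$ in $E$ generates a spreading model, which is a basic sequence. Krivine's theorem [21] gives $r\in[1,\infty]$ such that, for every $n$, the model has $n$ successive blocks that are $2$-equivalent to the basis of $\ell_r^n$.

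Copy these blocks onto $z_{i_1},z_{i_2},\dots$, where $i_1<i_2<\cdots$ are arbitrary and $i_1$ is large. After scaling, the copies satisfy the stated estimate. Each copy lies in a given weak neighbourhood of $0$ once its indices are large enough. Finally, $1<r<\infty$ because a uniformly convex space contains neither the $\ell_1^n$ nor the $\ell_\infty^n$ uniformly. □

The next inequality is the source of the summation law.

**Lemma 2.8.** *Let $1<r<\infty$, and let $S_1,\dots,S_m\subset\{1,\dots,N\}$ be disjoint. Let $\pi^k$ be a probability on $S_k\cup\{2N\}$ with $\pi^k(2N)\le\frac12$. Put*

$$\varphi^k_s=\pi^k([s,2N]),\qquad\Delta_k=\Big(\sum_{s=1}^{2N}|\varphi^1_s-\varphi^k_s|^r\Big)^{1/r}.$$

*Then $\sum_{k\ge2}1/\Delta_k\le C_rN^{1-1/r}$, where $C_r$ depends only on $r$.*

*Proof.* Let $\pi$ be the restriction of $\pi^1$ to $S_1$, and put

$$M(t)=\max_{\rho=1,2,\dots}\frac{\pi([t-\rho,t+\rho])}{\rho},\qquad1\le t\le N.$$

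If $M(t)>\lambda$, then $t$ lies in an integer interval $I$ with $\#I\le3\pi(I)/\lambda$. A minimal cover by such intervals covers each point at most twice, so $\#\{M>\lambda\}\le6/\lambda$. The $j$-th largest value of $M$ is thus at most $6/j$, and

$$\sum_{t=1}^NM(t)^{1/r}\le\frac{6^{1/r}r}{r-1}N^{1-1/r}. \tag{2.4}$$

Fix $k\ge2$, and note that $S_k\ne\emptyset$. Consider the maximal intervals $G$ of $\{1,\dots,N\}\setminus S_k$ with $m_G:=\pi(G)>0$. Since $S_1\cap S_k=\emptyset$, we have $\sum_Gm_G\ge\frac12$.

Let the integer $\rho\in[1,N]$ be a median of $\operatorname{dist}(\cdot,S_k)$ under $\pi|_G$. Let $M_G$ be the largest value of $M$ at the one or two points of $S_k$ adjacent to $G$. At least half the mass of $G$ lies within distance $\rho$ of these points, so

$$m_G\le4\rho M_G. \tag{2.5}$$

Let $a$ and $a'$ be the left and right neighbours of $G$ in $S_k$. If one is missing, put $a=0$ or $a'=2N$. Then $\varphi^k$ is constant on $(a,a']$. We claim that $|\varphi^1_s-\varphi^k_s|\ge m_G/4$ for at least $\rho$ indices $s\in(a,a']$.

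**Case 1.** Suppose $a>0$. The interval $[a+\rho,a'-\rho]$ has $\pi$-mass at least $m_G/2$. Hence $\varphi^1_{a+i}-\varphi^1_{a'-\rho+i}\ge m_G/2$ for $1\le i\le\rho$. These $\rho$ pairs of indices are disjoint, and each contains an index as claimed.

**Case 2.** Suppose $a=0$. Then $\varphi^k=1$ on $(0,a']$, while $\pi([1,a'-\rho])\ge m_G/2$. Hence $\varphi^1_{a'-\rho+i}\le1-m_G/2$ for $1\le i\le\rho$.

The intervals $(a,a']$ are disjoint, so the claim and (2.5) give

$$\Delta_k^r\ge\sum_G\frac{(m_G/4)^{r+1}}{M_G}.$$

By Hölder's inequality,

$$\frac18\le\sum_G\frac{m_G}4\le\Big(\Delta_k\sum_GM_G^{1/r}\Big)^{r/(r+1)}.$$

Each point of $S_k$ is adjacent to at most two intervals $G$. Therefore $1/\Delta_k\le128\sum_{t\in S_k}M(t)^{1/r}$. Sum over the disjoint sets $S_k$ and apply (2.4). □

## 3 Main Results

We begin with finitely many constraints on a ball.

**Theorem 3.1.** *Let $y\in C$, $R>0$ and $K=C\cap(y+RB)$. Let $m\ge2$, let $n_2,\dots,n_m$ be positive integers with sum $N$, and let $0<\delta\le\min_k\omega(n_k)$. There is a method, not using the constants $L_k$, which stops after $\lesssim N$ visits and $\lesssim N+\delta^{-p}$ evaluations. Either it fails, meaning that no point of $K$ lies in all its cuts, or it returns $x\in K$ with*

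$$f_1(x)\le L_1R\delta,\qquad f_k(x)\lesssim L_kR\,\omega(n_k)\quad(2\le k\le m).$$

*In particular, it does not fail if $K$ contains a solution.*

*Proof.* By translation and scaling, take $y=0$ and $R=1$. Put

$$\theta_k=\frac{n_k}{N\,b(n_k)},\qquad\lambda=\Big(\frac{\delta}{2\kappa}\Big)^{p-1},\qquad\Lambda=4\kappa+3.$$

**The method.** We run a single sequence as in Lemma 2.3, and stop as soon as failure occurs. To *draw a point for $k$*, evaluate $f_k$ at the current point $x$. If $f_k(x)>\delta\|g\|$, reject $x$, take a step with $\ell=\lambda g/\|g\|$, and repeat. Otherwise accept $x$. An accepted point satisfies $f_k(x)\le L_k\delta$.

We follow the schedule of Section 2. Each phase of each $k\ge2$ has its own copy of Lemma 2.4 with $n=n_k$. Let $I_k$ denote the current round of $k$. There are two kinds of *blocks*. Each block has a *size* and is divided into the least number of equal *slots* of size at most $\delta^{p-1}$.

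*Blocks for $f_1$.* Let $t$ be the present time. Let $t'$ be the next time at which a round ends, or $1$ if that comes first. The block $[t,t']$ has size $\sum_k\theta_k(t'-t)/|I_k|$. In a slot of duration $h$:

- draw a point $x$ for $1$, and set $\xi=x$ on the slot;
- for every $k\ge2$, give $x$ to the copy of Lemma 2.4 with increment $h/|I_k|$, obtaining $F^{(k)}$;
- take a step with $\ell=\sum_k\theta_kF^{(k)}$.

*Blocks for $f_k$, $k\ge2$.* When a round $I$ of $k$ ends, the clock pauses for a block of size $\theta_k$. If there are $\nu$ slots, then in each of them:

- draw a point for $k$;
- give it to the copy of Lemma 2.4 with increment $1/\nu$, obtaining $F$;
- take a step with $\ell=\theta_kF$.

Let $v_I$ be the mean of these $\nu$ points. Raise an alarm if the discrepancy of the phase now has norm greater than $\Lambda b(n_k)$.

Each completed round advances the parameter of Lemma 2.4 by $1$ with $\chi=-1$ and then by $1$ with $\chi=1$. At the end of a round, the vector $d_i$ of that lemma is therefore the discrepancy. In every slot, the norm of the final $\ell$ is at most the size of the slot.

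**The cost.** Consider any moment before failure, and let $z\in K$ lie in all cuts made so far. Let $Q$ be the number of rejections and put $Z=\sum_kn_ka_k/N$. A round of $k$ contributes at most $2\theta_k$ to the total size $S$ of the blocks begun. Lemma 2.5(i) and $\omega(n_k)\ge\delta$ give

$$S\le\sum_k2\theta_kn_k(2a_k+1)\le\frac{2(2Z+1)}\delta.$$

Since $(p-1)(q-1)=1$, the steps taken at accepted points satisfy

$$\sum\|\ell\|^q\le\delta S\le2(2Z+1).$$

By Lemma 2.4, applied to every phase, the same steps satisfy

$$\sum\langle\ell,x-z\rangle\ge\sum_k\theta_kb(n_k)\big(\Lambda a_k-(2a_k+1)\big)=(\Lambda-2)Z-1.$$

At a rejected point, $z$ lies in the cut, so $\langle\ell,x-z\rangle-\kappa\|\ell\|^q\ge\lambda\delta-\kappa\lambda^q=\lambda\delta/2$. Lemma 2.3 and the choice of $\Lambda$ now yield

$$Z+\tfrac12\lambda\delta\,Q\le2+2\kappa.$$

Thus $Z\lesssim1$ and $Q\lesssim\delta^{-p}$. The numbers of rounds, blocks and visits are $\lesssim N$. The number of slots exceeds the number of blocks by at most $S\delta^{1-p}\lesssim\delta^{-p}$. This proves the cost bounds, and shows that the clock reaches $1$ unless the method fails.

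**The output.** Return $x=\int_0^1\xi\in K$. Convexity gives $f_1(x)\le L_1\delta$. All points drawn lie in $B$, so the discrepancies of $k$ have norm at most $\Lambda b(n_k)+2$. By Lemma 2.5(ii), $x$ is within $(6\Lambda+14)\omega(n_k)$ of a convex combination of points accepted for $k$. Hence $f_k(x)\le L_k(6\Lambda+15)\omega(n_k)$. □

We now treat countable systems, including (1.1). Let the $T_k:C\to E$ be Bregman relatively nonexpansive, and suppose that

$$\Omega=\{x\in C:f_k(x)\le0\text{ and }T_kx=x\text{ for all }k\}\ne\emptyset.$$

Computing one value $T_kx$ counts as one evaluation.

**Theorem 3.2.** *Define $e_k(N)$ in one of the following ways.*

(a) *$e_k(N)=N^{-1/p}+\omega(N/c_k)$, where $0<c_1\le c_2\le\cdots$, $c_2\le1$ and $\sum_k1/c_k<\infty$.*

(b) *If $E$ is UMD, $e_k(N)=N^{-1/p}+c_k/N$, where $c_k=\frac13k\log(k+1)$.*

*For $u\in E$ and $\rho>0$ there is a method, making one evaluation per step and not using the constants $L_k$, whose iterates $x_N\in C$ converge strongly to $x^*=\Pi_\Omega u$. For all large $N$ they satisfy*

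$$f_k(x_N)\lesssim L_k\,\rho\,e_k(N)\qquad\text{for every }k\ge1. \tag{3.1}$$

*If $\tau\rho^p\ge D_p(u,x^*)$, then (3.1) holds for all $N\ge1$.*

*Proof.* We use only the following two properties.

- **(P1)** The function $Ne_k(N)$ is nondecreasing in $N$ and at least $c_k$, and $\#\{k:c_k\le N\}\lesssim N$.
- **(P2)** For each integer budget $N\ge1$, centre $y\in C$ and radius $R$, there is a subroutine with $\lesssim N$ evaluations. It either fails in the sense of Theorem 3.1, or returns $x\in C$ with $\|x-y\|\le6R$ and $f_k(x)\lesssim L_kRe_k(N)$ whenever $c_k\le N$.

Property (P1) is immediate. For (P2), apply Theorem 3.1 to the indices with $c_k\le N$. Take $\delta=N^{-1/p}$, and let $n_k$ be the largest integer $n\le N/c_k$ with $\omega(n)\ge\delta$. Either $n_k=\lfloor N/c_k\rfloor$ or $\omega(n_k+1)<\delta$. Hence $\omega(n_k)\le2\omega(N/c_k)+2\delta\lesssim e_k(N)$.

In case (a), $\sum n_k\lesssim N$. In case (b), the boundedness of $b$ gives $n_k\lesssim N^{1/p}$, and so

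$$\sum_kn_k\lesssim N^{1/q}N^{1/p}+N\sum_{N^{1/q}<k\le5N}\frac1{k\log(k+1)}\lesssim N.$$

This proves (P2).

**The method.** Put $O_0=C$ and $y_j=\Pi_{O_j}u$. Stage $j=0,1,\dots$ has four steps.

1. At $y_j$, evaluate $T_k$ for $k\le j$ and $f_k$ for $c_k\le2^j$.
2. For $l=0,\dots,j$, run the subroutine with centre $y_j$, radius $2^{-l}\rho$ and budget $2^{j-l}$.
3. Obtain $O_{j+1}$ by intersecting $O_j$ with all cuts of this stage and with the half-spaces $\{z:D_p(T_ky_j,z)\le D_p(y_j,z)\}$, $k\le j$.
4. Let $l_j$ be the largest $l\in\{0,\dots,j\}$ with $2^{-l}\rho\ge\|y_{j+1}-y_j\|$, and let $w_j$ be the output of run $l_j$. If there is no such $l$, put $w_j=y_j$.

Run $l_j$ has not failed, because $y_{j+1}$ lies in its set $K$ and in all its cuts. By adding idle evaluations, we may assume that stage $j$ takes exactly $A2^j$ steps for a fixed integer $A$. Let $x_N$ be the latest $w_j$ available after $N$ steps, or $y_0$ if there is none.

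**Convergence.** The closed convex sets $O_j$ decrease and contain $\Omega$. By (2.1) and (2.3), for $i\ge j$,

$$\tau\|y_i-y_j\|^p\le D_p(y_j,y_i)\le D_p(u,y_i)-D_p(u,y_j),\qquad D_p(u,y_i)\le D_p(u,x^*).$$

Hence $y_j$ converges to some $y_\infty\in C$, and $D_p(y_j,y_{j+1})\to0$. The cuts of step 1 give

$$f_k(y_j)\le L_k\|y_{j+1}-y_j\|\qquad\text{if }c_k\le2^j. \tag{3.2}$$

Also $D_p(T_ky_j,y_{j+1})\le D_p(y_j,y_{j+1})$ for $j\ge k$, so $T_ky_j-y_j\to0$. Thus $y_\infty\in\Omega$. Since $D_p(u,y_\infty)\le D_p(u,x^*)$, we get $y_\infty=x^*$. Finally $l_j\to\infty$, so $w_j-y_j\to0$ and $x_N\to x^*$.

**The rate.** For large $j$, both $\|y_{j+1}-y_j\|$ and $\|y_j-x^*\|$ are at most $\rho$. By (2.1) and (2.3), this holds for all $j$ if $\tau\rho^p\ge D_p(u,x^*)$. For such $j$, write $l=l_j$ and distinguish three cases.

- If $c_k\le2^{j-l}$, then (P2) and (P1) give $f_k(w_j)\lesssim L_k\rho2^{-l}e_k(2^{j-l})\le L_k\rho e_k(2^j)$.
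- If $2^{j-l}<c_k\le2^j$, then (3.2) gives $f_k(w_j)\le7L_k\rho2^{-l}\le7L_k\rho c_k2^{-j}$.
- If $c_k>2^j$, then $f_k(w_j)\le L_k\|w_j-x^*\|\le7L_k\rho\le7L_k\rho c_k2^{-j}$.

In each case $f_k(w_j)\lesssim L_k\rho e_k(2^j)$. If $j$ is the last stage completed after $N$ steps, then $2^j\le N\le4A2^j$, and (P1) gives (3.1). For $N<A$ and $\tau\rho^p\ge D_p(u,x^*)$, use $f_k(y_0)\le L_k\rho$ and $e_k(N)\ge c_1/A$. □

The next two theorems allow exact metric and Bregman projections. They therefore apply also to evaluations of $f_k=\operatorname{dist}(\cdot,C_k)$, that is, to split constraints with $A_k=I$.

**Theorem 3.3.** *Let $\dim E=\infty$, $m\ge2$ and $0<\varepsilon_1\le\dots\le\varepsilon_m\le R/60$. Suppose that, for all closed convex $C_1,\dots,C_m$ with a common point in $RB$, a method makes at most $N$ visits and returns $\hat x$ with $\operatorname{dist}(\hat x,C_k)\le\varepsilon_k$ for all $k$. Then*

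$$\sum_{k=2}^m\frac R{\varepsilon_k}\lesssim N.$$

*Proof.* Take $R=1$. Use Lemma 2.7 with $n=2N$, and put $h=\frac13(2N)^{-1/r}$. The vectors

$$X_t=h\sum_{s\le t}e_s\quad(t\le N),\qquad X_{N+1}=h\sum_{s\le2N}e_s$$

form a weakly null tree with $\|X_{N+1}-X_N\|\ge\frac16$. Lemma 2.6 gives probabilities with $\pi^k(N+1)\le30\varepsilon_k\le\frac12$.

Relabel the point $N+1$ as $2N$. In the notation of Lemma 2.8, $y^k=h\sum_s\varphi^k_se_s$. Hence $h\Delta_k\le\|y^1-y^k\|\le4\varepsilon_k$, and

$$\sum_{k\ge2}\frac1{\varepsilon_k}\le\frac4h\sum_{k\ge2}\frac1{\Delta_k}\le24C_rN.\qquad\square$$

**Theorem 3.4.** *Suppose that $E=L_p([0,1];X)$. If a method with at most $n$ visits returns a point within $\varepsilon>0$ of each of any two closed convex sets meeting in $RB$, then*

$$\varepsilon\ge R\,\omega(n)/192.$$

*Conversely, an accuracy $\lesssim R\,\omega(n)$ is attained with $\lesssim n$ visits. In particular, $O(R/\varepsilon)$ visits suffice for two sets and all $\varepsilon\le R$ if and only if $X$ is UMD.*

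*Proof.* The converse statement is Theorem 3.1. The last statement follows from the first two, since $E$ is UMD exactly when $X$ is. For the lower bound take $R=1$. As $\omega(n)\le2$, we may assume $\varepsilon\le1/30$.

By Definition 2.2, there are a martingale $y_1,\dots,y_{2n}$ in the unit ball of $L_p(E)$ and a unit vector $g\in L_q(E^*)$, on a finite probability space, such that the numbers $s_j=\mathbb E\langle g,y_j\rangle$ satisfy

$$\beta:=\sum_{j=1}^n(s_{2j}-s_{2j-1})\ge b(n)/2.$$

Let $\zeta_0,\zeta_1,\zeta_2$ be new independent random signs. Take unit vectors $v\in E$ and $v^*\in E^*$ with $\langle v^*,v\rangle=1$. Modify the martingale in two steps.

- Multiply $g$ and all $y_j$ by $\zeta_0$, and put $y_j=0$ for $j\le0$.
- Put $y_j=y_{2n}+\zeta_1v$ for $j>2n$, and replace $g$ by $g-s_{2n}\zeta_1v^*$.

We obtain a martingale indexed by $\mathbb Z$, with $\|y_j\|\le2$ and $\|g\|\le2$. The pairings $s_1,\dots,s_{2n}$ are unchanged, and all other pairings vanish.

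Let $\nu$ be independent of all this and uniform on $\{1-n,\dots,n\}$. Put

$$Y_t=\tfrac13y_{t+2\nu}\quad(1\le t\le n),\qquad Y_{n+1}=Y_n+\tfrac13\zeta_2v.$$

This is a martingale in the unit ball of $L_p(E)$. For $t\le n$, the values $t+2\nu$ include every $j\in[1,2n]$ of the parity of $t$. Hence $\mathbb E\langle g,Y_t\rangle$ equals some number $\alpha$ for odd $t\le n$, and $\alpha+\beta/(6n)$ for even $t\le n$. The pairing with $Y_{n+1}$ equals that with $Y_n$.

Now $E$ is isometric to $L_p([0,1]^{\mathbb N};E)$. Since $(Y_t)$ is finitely valued, it has the joint law of $(\Phi_t(u_1,\dots,u_t))_t$, where the $u_i$ are the coordinates and $\int\Phi_{t+1}\,du_{t+1}=\Phi_t$. For $i_1<i_2<\cdots$ put $X_t=\Phi_t(u_{i_1},\dots,u_{i_t})$.

Functionals depending on finitely many coordinates are dense in the dual. Each of them annihilates $X_{t+1}-X_t$ once $i_{t+1}$ is large. We thus have a weakly null tree, and every branch has the same joint law as $(Y_t)$.

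Apply Lemma 2.6. It gives $\pi^k(n+1)\le15\varepsilon\le\frac12$. Visits to two sets alternate, so one of $S_1,S_2$ consists of odd numbers and the other of even numbers. Pairing the corresponding combinations of the $Y_t$ with $g$, we get

$$4\varepsilon\ge\|y^1-y^2\|\ge\frac1{\|g\|}\cdot\frac12\cdot\frac\beta{6n}\ge\frac{\omega(n)}{48}.\qquad\square$$

Our class does contain such spaces without UMD. For example, one may take for $X$ the $\ell_2$-sum of the iterated spaces $\ell_2(\ell_4(\ell_2(\cdots)))$, whose UMD constants are unbounded [22], with $p=4$.

**Corollary 3.5.** *Let $E$ be infinite-dimensional and UMD. Let $m\ge2$ and $0<\varepsilon_1\le\dots\le\varepsilon_m\le R/60$. Consider the task of finding $x$ with $f_k(x)\le L_k\varepsilon_k$ for all $k\le m$, for convex Lipschitz inequalities with a solution in $RB$.*

(i) *The optimal worst-case number of visits has order $\sum_{k\ge2}R/\varepsilon_k$.*

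(ii) *If $E$ contains the spaces $\ell_p^n$ uniformly, the optimal worst-case number of evaluations has order*
$$\Big(\frac R{\varepsilon_1}\Big)^p+\sum_{k=1}^m\frac R{\varepsilon_k}.$$
*This applies to every infinite-dimensional $L_r$, $1<r<\infty$, with $p=\max(r,2)$.*

(iii) *If $0<c_k=o(k\log k)$, there are no constant $A$ and method with one evaluation per step that guarantee $\operatorname{dist}(x_N,C_k)\le A(N^{-1/p}+c_k/N)$ for all $k$ and $N$, for all sequences of closed convex sets with a common point in $B$.*

*Proof.* For the upper bounds in (i) and (ii), use Theorem 3.1 with $n_k=\lceil A_0R/\varepsilon_k\rceil$ and $\delta=1/n_1$, where $A_0$ is a large constant. Theorem 3.3 gives the lower bound in (i). For (ii), it remains to obtain the term $(R/\varepsilon_1)^p$, by the classical argument of [9].

Take $v_1,\dots,v_n$ with $\max_j|a_j|\le\|\sum a_jv_j\|\le A_1\|a\|_p$, and biorthogonal functionals $v_j^*$ of norm at most $1$. Suppose that there are fewer than $n$ evaluations of $f_1$, and regard the output as a last query. At the $t$-th query $x$, choose an unused index $j_t$ and a sign $\sigma_t$ maximizing $\sigma_t\langle v_{j_t}^*,x\rangle$. With $h=R/(A_1n^{1/p})$, put

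$$f_1=h+\max_t\sigma_tv_{j_t}^*,$$

and let the other $f_k$ vanish. At the $t$-th query the maximum is attained among the first $t$ terms, so the answers can be given as the run proceeds. The point $-h\sum_t\sigma_tv_{j_t}\in RB$ is a solution, while $f_1\ge h$ at the output. Thus $n\ge(R/(A_1\varepsilon_1))^p$. For $L_r$, use disjointly supported functions if $r\ge2$ and Dvoretzky's theorem if $r<2$.

For (iii), fix $\alpha\in(1/q,1)$ and $\theta>0$. For large $N$ and $N^{1/q}\le k\le N^\alpha$, the proposed bound is at most $\varepsilon_k:=2A\theta k\log k/N\le1/60$. Let all other sets equal $E$. Theorem 3.3 gives $\sum1/(k\log k)\lesssim A\theta$, where the sum runs over this range without its first term. The sum tends to $\log(\alpha q)>0$, which is a contradiction for small $\theta$. □

In Hilbert spaces one projection per visit is enough, and the answer takes the form of a series test.

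**Theorem 3.6.** *Let $H$ be an infinite-dimensional real Hilbert space and $0<c_1\le c_2\le\cdots$. The following are equivalent.*

(i) *$\sum_k1/c_k<\infty$.*

(ii) *There are a constant $A$ and a method, computing one projection $P_{C_k}$ per step, with the following property. For all closed convex sets $C_k$ with nonempty intersection $\Omega$, given $u\in H$ and $R>0$ with $R\ge\operatorname{dist}(u,\Omega)$,*

$$\operatorname{dist}(x_N,C_k)\le\frac{A\,c_kR}{N}\qquad\text{for all }k,N\ge1.$$

*When these hold, the method can be chosen so that $x_N\to P_\Omega u$ strongly.*

*Proof.* Assume (ii). Fix $m$, let $C_k=H$ for $k>m$, and apply Theorem 3.3 with $\varepsilon_k=Ac_kR/N$ and $N$ large. This bounds $\sum_{k=2}^m1/c_k$ independently of $m$, which gives (i).

Assume (i), and rescale so that $c_2\le1$. Take $C=H$, $T_k=I$, $f_k=\operatorname{dist}(\cdot,C_k)$, $p=2$, $\tau=\frac12$ and $\rho=R$. By the proof of Theorem 3.2, it suffices to verify (P2) for $e_k(N)=c_k/N$, since (P1) is clear. The cut of a projection $v=P_{C_k}x$ is $\{z:\langle x-v,z-v\rangle\le0\}$. Every $z$ in it satisfies

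$$\|v-z\|\le\|x-z\|,\qquad\|2v-x-z\|\le\|x-z\|. \tag{3.3}$$

**The subroutine.** Normalize the ball to $B$. For $k\ge2$ with $c_k\le N$, put $n_k=\lfloor N/c_k\rfloor$ and $\mu_k=n_k/\sum_in_i$. Follow the schedule of Section 2, stopping upon failure. Each $k\ge2$ keeps a vector $w_k$, which is set to $0$ at the start of every phase. Between consecutive ends of rounds, put

$$\xi=P_{C_1}\Big(\frac{\sum_k\alpha_kw_k}{\sum_k\alpha_k}\Big),\qquad\alpha_k=\frac{\mu_k}{|I_k|}.$$

At the end of a round $I$ of $k$, put

$$v_I=P_{C_k}(2\xi_I-w_k),\qquad w_k\leftarrow w_k+2(v_I-\xi_I),$$

and raise an alarm if $\|w_k\|>4$. Thus $w_k$ is twice the discrepancy of the phase.

**The cost.** At any moment before failure, let $z\in B$ lie in all cuts made so far. During a round $[t_0,t_1]$ of $k$, define

$$\mathcal E_k(t)=\alpha_k\Big((t_1-t)\|w_k-z\|^2+\int_{t_0}^t\|2\xi(s)-w_k-z\|^2\,ds\Big).$$

Since $z$ lies in the cut of $\xi$,

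$$\frac d{dt}\sum_k\mathcal E_k=4\sum_k\alpha_k\langle\xi-w_k,\xi-z\rangle\le0.$$

By Jensen's inequality and (3.3), $\mathcal E_k(t_1)\ge\mu_k\|w_k^{\rm new}-z\|^2$. Hence $\mathcal E_k$ does not jump upward between rounds of one phase. It is at most $\mu_k$ when a phase begins, and at least $9\mu_k$ when a phase ends in an alarm.

All $\mathcal E_k$ are nonnegative. With $Z=\sum_k\mu_ka_k$, Lemma 2.5(i) therefore gives $9Z\le2Z+1$. At most $\frac97\sum_kn_k$ rounds are begun, and at most $3\sum_kn_k\lesssim N$ projections are computed.

**The output.** During each round $\|w_k-z\|\le5$. By (3.3), $\|\xi-z\|\le5$, $\|v_I-z\|\le15$ and $\|w_k^{\rm new}\|\le16$. The discrepancies thus have norm at most $8$, and $\|v_I-\xi(t)\|\le20$.

The point $x=\int_0^1\xi$ lies in $C_1$ and has norm at most $6$. Lemma 2.5(ii) gives

$$\operatorname{dist}(x,C_k)\le\frac{68}{n_k}\le\frac{136\,c_k}N.$$

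This proves (P2), and with it the theorem. □
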